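\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\bL}{\mathbf{L}}

\title{Universality of Deep Koopman-layered Models\\
without Toeplitz Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universality theorem of Hashimoto and Iwata for deep Koopman-layered models.
The original argument factors arbitrary matrices into Toeplitz matrices, by a theorem from algebraic geometry, and then uses Lie theory.
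Neither step is needed.
Once a single distant frequency is added to the approximation space, the matrices that couple it to the other frequencies are already Toeplitz.
Two explicit shears then turn the input into the truncated Fourier series of the target, plus an arbitrarily small multiple of the added mode.
The proof uses only matrix multiplication and the $L^2$ convergence of Fourier series.
It also shows that two layers, each containing one Toeplitz matrix, always suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}
Koopman operators describe a nonlinear dynamical system through its linear action on functions~\citep{koopman31}.
To learn such an operator from data, one replaces it with a matrix, often a structured one, and it is natural to ask whether the structure limits what can be learned.
\citet{hashimoto24} introduced the deep Koopman-layered model, a product of matrix exponentials whose exponents are built from Toeplitz and diagonal matrices in the Fourier basis.
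Their main theorem states that this model can carry a fixed nonzero function of mean zero arbitrarily close to any other.

Their proof, the only one we know of, truncates the Fourier series and then realizes every invertible matrix by the model.
It has four ingredients: every matrix is a product of Toeplitz matrices; hence, after a decomposition by columns, every matrix is an admissible exponent; exponentials generate the connected Lie group of invertible matrices; and this group is transitive on nonzero vectors.
Most of the difficulty lies in the first ingredient.

Toeplitz factorization has been studied in its own right.
\citet{ye16} proved that every $n\times n$ matrix is a product of at most $2n+5$ Toeplitz matrices.
Their argument is nonconstructive and goes through the dominance of a morphism of algebraic varieties.
\citet{garcia25} gave explicit factorizations in special cases, including one with three factors for matrices of rank one.
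\citet{ju26} studied the minimal number of factors by algebro-geometric methods.
However, universality only asks us to move one given vector to another, and it lets us choose the set of frequencies.

In this paper, we use that freedom to avoid factorization altogether.
We keep the Fourier truncation of \citet{hashimoto24} and add one frequency $p$ far from all the others.
One layer sets the coefficient at $p$ to a small nonzero number.
A second layer adds multiples of that number to the remaining coefficients.

The paper provides the following:
\begin{itemize}[nosep,leftmargin=*]
\item A self-contained proof of the universality theorem in every dimension, and of its corollary for nonautonomous systems, from one explicit formula.
\item Bounds that do not depend on the target or the accuracy: two layers, with one Toeplitz matrix in each.
\end{itemize}

\section{Preliminary}
\paragraph{Notations}
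Let $\T=\mathbb{R}/2\pi\Z$.
We give $\T^d$ the Lebesgue measure normalized to total mass one, so the functions $q_n(x)=\me^{\mi n\cdot x}$, $n\in\Z^d$, form an orthonormal basis of $L^2(\T^d)$.
The closed span of the $q_n$ with $n\neq0$ is denoted by $L^2_0(\T^d)$.
For a finite set $N\subset\Z^d$, define $Q_N:\C^N\to L^2(\T^d)$ by $Q_Nc=\sum_{n\in N}c_nq_n$.
Then $Q_N^*h$ lists the Fourier coefficients of $h$ on $N$, and $P_Nh=Q_NQ_N^*h$ is the corresponding partial Fourier sum.
We write $e_n$ for the standard basis vectors of $\C^N$ and $E_{n,l}=e_ne_l^{\top}$ for the matrix units.

\paragraph{Toeplitz matrices}
As in \citet[Section 3.2]{hashimoto24}, a matrix in $\C^{N\times N}$ is \emph{Toeplitz} if it has the form $[a_{n-l}]_{n,l\in N}$, where the difference is taken in $\Z^d$.
Transposes and linear combinations of Toeplitz matrices are Toeplitz.

\section{Deep Koopman-layered model}
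We recall the model of \citet{hashimoto24}.
The Koopman generator of a vector field $F$ on $\T^d$ is $\sum_kF_k\,\partial/\partial x_k$.
In the Fourier basis, multiplication by a function has a Toeplitz matrix, and $\partial/\partial x_k$ has the diagonal matrix $D_k$ with $(D_k)_{l,l}=\mi l_k$.
This motivates the set of admissible exponents
\begin{equation*}
T(N,\C)=\bigg\{\sum_{k=1}^dA_1^k\cdots A_{R_k}^kD_k\;\bigg|\;
R_k\in\mathbb{N},\ \text{each }A_r^k\in\C^{N\times N}\text{ is Toeplitz}\bigg\}.
\end{equation*}
For a fixed function $v$, the model with $J$ layers is
\begin{equation*}
\mathbf{G}=Q_N\me^{\bL_1}\cdots\me^{\bL_J}Q_N^*v,
\qquad \bL_1,\ldots,\bL_J\in T(N,\C).
\end{equation*}
Since the zero matrix is Toeplitz, $T(N,\C)$ contains $AD_k$ for every Toeplitz matrix $A$ and every $k$.
These are the only exponents that our proof uses.

\section{Universality}
The following statement contains Theorem 6 of \citet{hashimoto24}, which asserts the same approximation for $f\neq0$ without specifying the number of layers or of Toeplitz factors.
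Complete proofs are in Appendix~\ref{ap:proof}.

\begin{theorem}\label{thm:main}
Let $v,f\in L_0^2(\T^d)$ with $v\neq0$, and let $\epsilon>0$.
There are a finite set $N\subset\Z^d\setminus\{0\}$ and $\bL_1,\bL_2\in T(N,\C)$, each of the form $AD_k$ with $A$ Toeplitz, such that
\begin{equation*}
\Vert f-Q_N\me^{\bL_1}\me^{\bL_2}Q_N^*v\Vert\le\epsilon.
\end{equation*}
\end{theorem}

By repeating the construction, we can prescribe the intermediate outputs as well.

\begin{corollary}\label{cor:series}
Let $v,f_1,\ldots,f_S\in L_0^2(\T^d)$ be nonzero, and let $\epsilon>0$.
There are a finite set $N\subset\Z^d\setminus\{0\}$ and $\bL_1,\ldots,\bL_{2S}\in T(N,\C)$ such that
$\Vert f_j-Q_N\me^{\bL_{2j-1}}\cdots\me^{\bL_{2S}}Q_N^*v\Vert\le\epsilon$ for $j=1,\ldots,S$.
\end{corollary}

For flows $g_1,\ldots,g_S$, the choice $f_j=v\circ g_S(t_S,\cdot)\circ\cdots\circ g_j(t_j,\cdot)$ gives Corollary 7 of \citet{hashimoto24} on nonautonomous systems, with two layers per flow.

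\begin{remark}\label{rmk:prescribed}
If three Toeplitz factors are allowed, then one layer suffices, and $N\subset\Z^d\setminus\{0\}$ may be any finite set with $P_Nv\neq0$ and $\Vert f-P_Nf\Vert<\epsilon$.
We prove this complement in Appendix~\ref{ap:prescribed}.
It is not used for Theorem~\ref{thm:main} or Corollary~\ref{cor:series}.
\end{remark}

To prove Theorem~\ref{thm:main}, we use a punctured cube of frequencies together with one distant point.
For an integer $K\ge1$, put
\begin{equation}\label{eq:N}
M=\{-K,\ldots,K\}^d\setminus\{0\},\qquad p=(4K,\ldots,4K),\qquad N=M\cup\{p\}.
\end{equation}

\begin{lemma}\label{lem:shear}
With $M,p,N$ as in Eq.~\eqref{eq:N}, let $u,w\in\C^N$ and $m\in M$ satisfy $u_m\neq0$ and $w_p\neq0$.
Then each of
\begin{equation}\label{eq:L}
\bL_1=\sum_{n\in M}\frac{w_n-u_n}{w_p}\,E_{n,p},\qquad
\bL_2=\frac{w_p-u_p}{u_m}\,E_{p,m}
\end{equation}
has the form $AD_k$ with $A$ Toeplitz, and $\me^{\bL_1}\me^{\bL_2}u=w$.
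\end{lemma}

The reason is that each position $(p,n)$ or $(n,p)$ with $n\in M$ is alone on its diagonal, so the Toeplitz condition does not constrain the entry there.
Both matrices square to zero, so their exponentials are shears.
The theorem follows by taking $u$ and $w$ to be the coefficient vectors of $v$ and of $P_Mf+(\epsilon/2)q_p$.

\begin{remark}
The shears are the usual row operations of Gaussian elimination.
The closest antecedent we know for the isolated positions is the corner matrix unit, which is the middle Toeplitz factor in \citet[Proposition 4.1]{garcia25}.
The distant frequency makes all off-diagonal entries of one row and one column behave like that corner.
Routing a transformation through an extra coordinate is also a familiar device, for example in quantum control~\citep{ivanov06} and in augmented neural ODEs~\citep{dupont19}.
\end{remark}

\section{Conclusion and limitation}
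Universality of the deep Koopman-layered model follows from Fourier truncation and the two shears generated by Eq.~\eqref{eq:L}.
As in the original theorem, the Toeplitz entries are arbitrary complex numbers, so the exponents need not come from real vector fields.
Moreover, our construction has $\Vert\bL_1\Vert=2\Vert P_M(f-v)\Vert/\epsilon$, which is large for small $\epsilon$ when $f\neq v$.
The result concerns expressive power, and we make no claim about training or about recovering the true Koopman generator.

\appendix
\section*{Appendix}

\section{Proofs}\label{ap:proof}
We restate each result before proving it.

\begin{restated}{Lemma~\ref{lem:shear}}
With $M,p,N$ as in Eq.~\eqref{eq:N}, let $u,w\in\C^N$ and $m\in M$ satisfy $u_m\neq0$ and $w_p\neq0$.
Then each of
\begin{equation*}
\bL_1=\sum_{n\in M}\frac{w_n-u_n}{w_p}\,E_{n,p},\qquad
\bL_2=\frac{w_p-u_p}{u_m}\,E_{p,m}
\end{equation*}
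has the form $AD_k$ with $A$ Toeplitz, and $\me^{\bL_1}\me^{\bL_2}u=w$.
\end{restated}

\begin{proof}
Let $n\in M$.
The first coordinate of $p-n$ is at least $3K$, whereas that of $n'-l$ is at most $2K$ for $n'\in M$ and $l\in N$.
Hence $(p,n)$ is the only pair in $N\times N$ with difference $p-n$, so $E_{p,n}$ and its transpose $E_{n,p}$ are Toeplitz.
Therefore $\bL_1$ and $\bL_2$ are Toeplitz.
Since $m\neq0$, there is $k$ with $m_k\neq0$, and the identity $E_{n,l}D_k=\mi l_kE_{n,l}$ gives the required forms
\begin{equation*}
\bL_1=\frac{\bL_1}{\mi p_k}\,D_k,\qquad \bL_2=\frac{\bL_2}{\mi m_k}\,D_k.
\end{equation*}

Since $p\notin M$, we have $\bL_j^2=0$ and thus $\me^{\bL_j}=I+\bL_j$ for $j=1,2$.
Applied to $u$, the matrix $I+\bL_2$ changes only coordinate $p$, from $u_p$ to $w_p$.
The matrix $I+\bL_1$ then keeps coordinate $p$ and adds $w_n-u_n$ to each coordinate $n\in M$.
The result is $w$.
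\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
Let $v,f\in L_0^2(\T^d)$ with $v\neq0$, and let $\epsilon>0$.
There are a finite set $N\subset\Z^d\setminus\{0\}$ and $\bL_1,\bL_2\in T(N,\C)$, each of the form $AD_k$ with $A$ Toeplitz, such that
$\Vert f-Q_N\me^{\bL_1}\me^{\bL_2}Q_N^*v\Vert\le\epsilon$.
\end{restated}

\begin{proof}
Since $v$ and $f$ have mean zero, $P_Mv\to v$ and $P_Mf\to f$ in $L^2(\T^d)$ as $K\to\infty$ in Eq.~\eqref{eq:N}.
Fix $K$ such that $P_Mv\neq0$ and $\Vert f-P_Mf\Vert\le\epsilon/2$.
Lemma~\ref{lem:shear} applies to $u=Q_N^*v$ and $w=Q_N^*(P_Mf+(\epsilon/2)q_p)$, and it gives
\begin{equation*}
Q_N\me^{\bL_1}\me^{\bL_2}Q_N^*v=P_Mf+\frac{\epsilon}{2}\,q_p.
\end{equation*}
As $\Vert q_p\Vert=1$, this function is within $\epsilon$ of $f$.
\end{proof}

\begin{restated}{Corollary~\ref{cor:series}}
Let $v,f_1,\ldots,f_S\in L_0^2(\T^d)$ be nonzero, and let $\epsilon>0$.
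There are a finite set $N\subset\Z^d\setminus\{0\}$ and $\bL_1,\ldots,\bL_{2S}\in T(N,\C)$ such that
$\Vert f_j-Q_N\me^{\bL_{2j-1}}\cdots\me^{\bL_{2S}}Q_N^*v\Vert\le\epsilon$ for $j=1,\ldots,S$.
\end{restated}

\begin{proof}
Fix $K$ such that $P_Mv\neq0$, and $P_Mf_j\neq0$ and $\Vert f_j-P_Mf_j\Vert\le\epsilon/2$ for all $j$.
Put $w^{(j)}=Q_N^*(P_Mf_j+(\epsilon/2)q_p)$ for $j\le S$, and $w^{(S+1)}=Q_N^*v$.
Lemma~\ref{lem:shear} provides exponents with $\me^{\bL_{2j-1}}\me^{\bL_{2j}}w^{(j+1)}=w^{(j)}$.
The $j$th output is therefore $Q_Nw^{(j)}$, which is within $\epsilon$ of $f_j$.
\end{proof}

\section{Details of Remark~\ref{rmk:prescribed}}\label{ap:prescribed}
In this appendix, $N$ is an arbitrary finite subset of $\Z^d\setminus\{0\}$.
We use an exponent of rank one.
The second paragraph of the proof is the factorization of \citet[Proposition 4.1]{garcia25}, adapted to a general index set.

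\begin{lemma}\label{lem:one}
Let $u,w\in\C^N$, and suppose that $u_m$ and $w_m$ are nonzero and distinct for some $m\in N$.
Then $\me^{\bL}u=w$ for some $\bL=A_1A_2A_3D_k$ with $A_1,A_2,A_3$ Toeplitz.
\end{lemma}

\begin{proof}
The matrix $\Pi=(w-u)e_m^{\top}/(w_m-u_m)$ satisfies $\Pi^2=\Pi$.
Choose $\lambda\in\C$ with $\me^{\lambda}=w_m/u_m$ and put $\bL=\lambda\Pi$.
Then $\me^{\bL}u=u+(\me^{\lambda}-1)\Pi u=w$.
For $k$ with $m_k\neq0$, we have $\bL=xe_m^{\top}D_k$, where $x=\lambda(w-u)/(\mi m_k(w_m-u_m))$.

Let $a$ and $b$ be the least and greatest elements of $N$ in the lexicographic order.
In this order, $n-l\le b-l\le b-a$ for $n,l\in N$, with equality throughout only for $(n,l)=(b,a)$.
Thus $A_2=E_{b,a}$ is Toeplitz.
The positions in one column, or in one row, have distinct differences, so there are Toeplitz matrices $A_1$ and $A_3$ with $A_1e_b=x$ and $e_a^{\top}A_3=e_m^{\top}$.
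Then $A_1A_2A_3=xe_m^{\top}$.
\end{proof}

Now suppose that $P_Nv\neq0$.
Put $u=Q_N^*v$ and fix $m$ with $u_m\neq0$.
If $\Vert f-P_Nf\Vert<\epsilon$, a sufficiently small change in coordinate $m$ of $Q_N^*f$ gives a vector $w$ with $w_m\notin\{0,u_m\}$ and $\Vert f-Q_Nw\Vert\le\epsilon$.
Lemma~\ref{lem:one} then proves Remark~\ref{rmk:prescribed}.

Two such layers reach every nonzero $w\in\C^N$ exactly.
Indeed, fix $l$ with $w_l\neq0$, choose $z\in\C^N$ with $z_m\notin\{0,u_m\}$ and $z_l\notin\{0,w_l\}$, and apply the lemma to $(u,z)$ and to $(z,w)$.
This recovers the exact representation stated in \citet[Remark 9]{hashimoto24}.
The target $w=0$ has to be excluded because matrix exponentials are invertible.

\end{document}
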